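# The Optimal Width Exponent for Efficient Classification under the Teacher-Student Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the difference of two class densities on $[0,1]^d$ is a small ReLU network, empirical risk minimization has excess risk $n^{-2/3}$ up to logarithmic factors. We determine how much of this guarantee is available to efficient learners. For a teacher with $L$ hidden layers of width $N$, the optimal excess risk with polynomially many statistical queries is

$$\big(N^{(L-1)d+1}/n\big)^{2/3}\wedge 1$$

up to logarithmic factors, for every fixed $L$ and $d$. The lower bound is unconditional and places no restriction on the student or its loss. The upper bound is also attained from $n$ observations in polynomial time, without knowledge of the architecture. For teachers of polylogarithmic size and growing depth, the optimal query rate can have any exponent between $0$ and $2/3$, while the unconstrained exponent stays at $2/3$. Under a standard pseudorandomness assumption, this gap extends to all polynomial-time learners.

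## 1 Introduction

Deep networks classify high-dimensional data much better than classical nonparametric rates would suggest. One explanation is that the target is itself a small network, called the teacher, so that few observations are needed to identify it. This explanation accounts for practice only if an efficient procedure can exploit the small size of the teacher.

Hu, Shang and Cheng (2020) studied binary classification in which the difference $p-q$ of the class densities is a ReLU network with $L$ hidden layers of width $N$. By counting linear pieces, they bounded the entropy of the decision regions by a quantity of order $N^{Ld^2}$. For $N=(\log n)^m$, bounded $L$ and a fixed margin constant, their bound for the empirical 0-1 loss minimizer is

$$n^{-2/3}(\log n)^{\frac23(md^2L+2)}. \tag{1}$$

They also stated a rate of order $n^{-2/3}$ for the hinge loss and teachers of logarithmic depth. They proposed that the absence of $d$ from the power of $n$ helps to explain the success of deep classifiers.

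How far can the factor $N^{Ld^2}$ be reduced? With unlimited computation, known VC bounds replace it by roughly $N^2L^2$ (Section 2.2). The exponential dependence on depth and dimension may therefore look like an artifact of counting pieces.

In this paper we show that this dependence is real for efficient learners, and we find its exponent. In the statistical query model, the factor can be reduced to $N^D$, where

$$D=(L-1)d+1,$$

and no further. In general $N^D$ is neither the number of parameters, at most of order $N^2L$, nor the largest number of linear pieces, of order $N^{Ld}$. Each hidden layer costs a factor $N^d$, except the last, which costs only $N$. Thus $d$ must appear in the power of $\log n$ in (1). At depth of order $\log n/\log\log n$, it must appear in the power of $n$.

**Existing Works.** Statistical query and cryptographic lower bounds for networks mostly let the dimension grow and rule out polynomial-time learning altogether (Song et al., 2017; Diakonikolas, Kane, Kontonis and Zarifis, 2020; Chen et al., 2022). The algorithm of Chen, Klivans and Meka (2020) for deep networks takes time exponential in the network size. Berner, Grohs and Voigtlaender (2023) prove sampling lower bounds for the uniform norm. Ganguli and Constantinescu (2026) prove a lower bound exponential in depth for the neural tangent kernel. Efficient estimators with fast rates are known for piecewise models on axis-parallel boxes (Diakonikolas, Li and Voloshinov, 2020). We know of no earlier matching bounds on the efficient rate as a function of width, depth and dimension.

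Several of our tools are borrowed. Folding maps come from Montúfar et al. (2014) and Telgarsky (2015). The use of hypercontractivity against statistical queries is due to Feldman, Perkins and Vempala (2018), and Dudeja and Hsu (2021) applied it to rank-one tensors. Ridgelets, and their use for estimating functions with singularities along hyperplanes, are due to Candès (1999, 2003). Our aggregation step adapts the specialists of Freund et al. (1997), the update of Cesa-Bianchi, Mansour and Stoltz (2007), and the patching method of Tosh and Hsu (2022). The new steps are an exact embedding of a tensor of order $D$ in a teacher with only $L$ hidden layers, and a reduction of any such teacher to about $N^{D-1}$ shallow problems that can be solved and combined without locating them.

**Notations.** The dimension $d\ge1$ is fixed. Positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $\mathbb Q$ for Lebesgue measure, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb Q)$, and $\|\cdot\|_E$ for the norm restricted to $E$. The closed Euclidean unit ball is $\mathbb B$, and $[K]=\{1,\dots,K\}$.

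## 2 Preliminary

### 2.1 Neural Network Setup

Let $\sigma(s)=\max\{s,0\}$ and $\mathcal X=[0,1]^d$. For $L,N,B\ge1$, let $\mathcal F(L,N,B)$ be the set of functions on $\mathcal X$ computed by ReLU networks with $L$ hidden layers, at most $N$ units in each, and an affine output. All weights and biases lie in $[-B,B]$.

### 2.2 Binary Classification

The label $y$ is uniform on $\{\pm1\}$. The feature $x$ has density $p$ if $y=1$ and density $q$ otherwise. Put $f=p-q$. The classifier $\operatorname{sign}\hat f$ has excess risk

$$\mathcal E(\hat f)=\frac12\int |f|\,\mathbb I\{\operatorname{sign}\hat f\ne\operatorname{sign}f\}\,d\mathbb Q .$$

Let $\mathcal P(L,N,B)$ be the set of pairs $(p,q)$ satisfying the assumptions of Hu, Shang and Cheng, with the following constants.

- **(A1)** $p$ and $q$ are densities on $\mathcal X$, bounded by $2$.
- **(A2)** $f\in\mathcal F(L,N,B)$.
- **(A3)** $\mathbb Q\{x\in\mathcal X:|f(x)|\le t\}\le6t$ for all $t>0$.

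By (A1), $|f|\le2$, and every bounded $g$ satisfies

$$\mathbb E[2y\,g(x)]=\langle f,g\rangle,\qquad \mathbb E[(2y\,g(x))^2]\le8\|g\|^2. \tag{2}$$

For comparison, we recall the rate without computational constraints. Under (A1) and (A3), a classifier disagrees with the Bayes rule with probability at most $C\sqrt{\mathcal E}$. Under this condition, empirical risk minimization over a class of VC dimension $V$ containing the Bayes rule has expected excess risk $O((V\log n/n)^{2/3})$ (Massart and Nédélec, 2006). Networks with $W$ parameters have $V=O(WL\log W)$ (Bartlett et al., 2019). The minimax excess risk is therefore at most

$$C\big(N^2L^2\log(2NL)\log n\,/\,n\big)^{2/3}. \tag{3}$$

### 2.3 Statistical Queries

An *$M$-query learner* chooses at most $M$ bounded measurable functions $\varphi(x,y)$, adaptively and possibly at random. For each one, an oracle returns a number $v$ with

$$|v-\mathbb E\varphi|\le\sqrt{\operatorname{Var}(\varphi)/n}. \tag{4}$$

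The learner then outputs any classifier. Let $\mathcal R_n(M)$ be the infimum, over such learners, of the worst expected excess risk over $\mathcal P(L,N,B)$ and all oracles satisfying (4).

This is the model of Kearns (1998), with tolerance equal to the standard error of a sample mean. Our oracle is at least as accurate as $\mathrm{VSTAT}(n)$ of Feldman et al. (2017), so our lower bound applies there too. Running $T$ gradient steps on a student with $W$ parameters takes $WT$ queries, whatever the architecture and loss. The model covers such training whenever its guarantee tolerates errors of the size (4).

## 3 Teacher-Student Framework with Efficient Learners

### 3.1 Training with Statistical Queries

Throughout, $D=(L-1)d+1$ and $\ell=\log n+L\log(2NB)$.

**Theorem 1.** *Let $n\ge3$. There is an estimator $\hat f$, not depending on $L,N,B$, that is trained on $n$ observations and evaluated with $n^{C}$ arithmetic operations, such that for all $(p,q)\in\mathcal P(L,N,B)$,*

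$$\mathbb E\|\hat f-f\|^2\le\frac{(CN)^D\ell^{3d+3}}{n},\qquad \mathbb E\,\mathcal E(\hat f)\le\left(\frac{(CN)^D\ell^{3d+3}}{n}\right)^{2/3}.$$

*The same bounds are attained by an $n^C$-query learner.*

The next theorem shows that query learners cannot lower the exponent $D$.

**Theorem 2.** *For all $n,M,L\ge1$ and $B\ge N\ge2^{d+3}$,*

$$\mathcal R_n(M)\ge c\,\min\left\{1,\ \frac1n\left(\frac{cN}{1+D^{-1}\log M}\right)^{D}\right\}^{2/3}.$$

**Corollary 1.** *Let $M=n^k$ for a constant $k\ge C$. Suppose that $N\to\infty$ and $N\le B\le n^{O(1)}$.*

*(a) If $L$ is fixed and $N\asymp(\log n)^m$, then*

$$(\log n)^{\frac23(m-1)D}\ \lesssim\ n^{2/3}\,\mathcal R_n(M)\ \lesssim\ (\log n)^{\frac23(mD+3d+3)}.$$

*(b) If $N^D=n^{\alpha+o(1)}$ with $0\le\alpha\le1$, where $L$ may grow, then*

$$\mathcal R_n(M)=n^{-\frac23(1-\alpha)+o(1)}.$$

*Proof.* In (a), $\ell=O(\log n)$, and we substitute into the theorems. In (b), $D=o(\log n)$ and $\ell=O(\log^2n)$. Hence $C^D$, $c^{-D}$, $\ell^{3d+3}$ and $(1+kD^{-1}\log n)^D$ are all $n^{o(1)}$. ∎

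**Remark 1 (Dimension and Depth).** Take $B=N\asymp(\log n)^m$ and $L\sim\beta\log n/\log\log n$, with $0<\beta md\le1$. These teachers are within the range that Hu, Shang and Cheng allow for the hinge loss. The bound (3) is $n^{-2/3+o(1)}$, whereas

$$\mathcal R_n(M)=n^{-\frac23(1-\beta md)+o(1)}.$$

If instead $L\ge\log n$, Theorem 2 shows that the excess risk stays bounded away from zero.

### 3.2 Proof of Theorem 1

We estimate $f$ separately on polynomially many ellipsoids. On most of them the estimate may be poor. It is accurate on those where the teacher reduces to one hidden layer, and a final step combines the estimates without knowing which these are. We may assume that $n$ exceeds a constant depending on $d$.

A *chart* is an affine map $\Phi(z)=x_0+Uz$ with coefficients in $n^{-2}\mathbb Z$ such that $\Phi(\mathbb B)\subset\mathcal X$ and $|\det U|\ge1/n$. Its *core* is $E_\Phi=\Phi(\mathbb B/2)$. There are at most $n^C$ charts. A chart is *regular* if the outputs of the first $L-1$ hidden layers of the teacher are affine on $\Phi(\mathbb B)$.

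**Lemma 1.** *Let $S=C(CN)^{D-1}\log^dn$. There are at most $S$ regular charts whose cores cover $\mathcal X$ up to a set of measure $S/n$.*

*Proof.* Divide the cube into $d!$ simplices. Suppose the first $l-1$ layers are affine on a simplex. Then layer $l$ cuts it into polytopes by at most $N$ hyperplanes. Their barycentric subdivisions have one simplex for each chain of faces $F_0\subset\dots\subset F_d$.

Such a chain is determined by giving, for each $j$, a hyperplane containing $F_{j-1}$ but not $F_j$, and the side on which $F_j$ lies. Including the facets of the simplex, there are at most $N+d+1$ hyperplanes, and hence at most $(2N+2d+2)^d$ chains. By induction, $\mathcal X$ divides into at most $d!\,(CN)^{D-1}$ simplices on which the first $L-1$ layers are affine.

Fix one of them, with vertices $x^0,\dots,x^d$. Outside a fraction $C/n$ of its volume, all barycentric coordinates $\beta_0,\dots,\beta_d$ are at least $1/n$. Given such a point, relabel so that $\beta_0$ is largest. Let $\gamma=1/(8d^{3/2})$, round each $\beta_i$ with $i\ge1$ down to an integer power $\bar\beta_i$ of $1+\gamma$, and put

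$$\Psi(z)=x^0+\sum_{i=1}^d\bar\beta_i\,(1+z_i/d)\,(x^i-x^0).$$

Since $\sum_{i\ge1}\bar\beta_i\le d/(d+1)$, the simplex contains $\Psi(\mathbb B)$. The given point is $\Psi(z)$ with $0\le z_i\le d\gamma$, so it lies in $\Psi(\mathbb B/8)$. Each simplex produces at most $C\log^dn$ maps $\Psi$.

Discard the maps whose determinant is below $4^d/n$ in absolute value. Each costs volume at most $C/n$. For a remaining map, the linear part of $\Psi^{-1}$ has norm at most $Cn$. Round the coefficients of $z\mapsto\Psi(z/2)$ to $n^{-2}\mathbb Z$ and call the result $\Phi$. Then $\Psi^{-1}\Phi(z)=z/2+O(1/n)$ on $\mathbb B$. For large $n$, therefore, $\Phi$ is a regular chart and $E_\Phi\supset\Psi(\mathbb B/8)$. ∎

For $\lambda=(h,u,t)\in(0,\infty)\times\mathbb S^{d-1}\times\mathbb R$, define

$$\psi_\lambda(z)=h^{-1/2}\psi\Big(\frac{u\cdot z-t}{h}\Big),\qquad d\mu(\lambda)=h^{-d-1}\,dh\,du\,dt .$$

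Here $du$ is surface measure, or counting measure if $d=1$. Write $G^\wedge(\zeta)=\int G(z)e^{-i\zeta\cdot z}dz$. The next lemma is proved in the Appendix. Part (a) is the ridgelet Parseval identity of Candès (1999).

**Lemma 2.** *There are an even real Schwartz function $\psi$ with $|\psi(s)|\le Ce^{-c\sqrt{|s|}}$, and a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $\mathbb B$ and equal to $1$ on $\mathbb B/2$, with the following properties.*

*(a) For real $G\in L_2(\mathbb B)$, we have $\int\langle G,\psi_\lambda\rangle^2d\mu=\|G\|^2$. The scales $h<r$ contribute at most $\int_{|\zeta|\ge1/r}|G^\wedge|^2$, and the scales $h>r$ at most $\int_{|\zeta|\le2/r}|G^\wedge|^2$.*

*(b) Let $|w|=1$, $|b|\le1$ and $A\ge1$. If $|u-sw|+|t-sb|\ge7Ah$ for both $s=\pm1$, then*

$$\Big|\int\chi(z)\,\sigma(w\cdot z-b)\,\psi_\lambda(z)\,dz\Big|\le Ch^{-1/2}e^{-c\sqrt A}.$$

By (b), each unit affects only a small set of coefficients at each scale. This is why the last layer costs $N$ rather than $N^d$.

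**Lemma 3.** *From $\lceil n/2\rceil$ observations one can construct functions $g_\Phi:E_\Phi\to[-2,2]$, one for each chart, such that with probability at least $1-1/n$,*

$$\|g_\Phi-f\|_{E_\Phi}^2\le CN\ell^{2d+3}/n\quad\text{for every regular }\Phi.$$

*With $n^C$ queries the same conclusion holds surely.*

*Proof.* Fix a chart and let $\delta=|\det U|\in[1/n,1]$. Put $G=\sqrt\delta\,\chi\cdot(f\circ\Phi)$ and

$$\theta(\lambda)=\langle G,\psi_\lambda\rangle=\langle f,\phi_\lambda\rangle,\qquad \phi_\lambda=\delta^{-1/2}(\chi\psi_\lambda)\circ\Phi^{-1}.$$

Let $I=\{\lambda:1/(n\delta)\le h\le n,\ |t|\le n^2\}$, so that $\mu(I)\le Cn^{d+2}$. On $I$ we have $\|\phi_\lambda\|\le C$ and $\|\phi_\lambda\|_\infty\le C\sqrt n$, and $\theta$ is $Cn^{3/2}$-Lipschitz.

*The estimator.* Partition $I$ into at most $n^C$ cells of diameter at most $n^{-2}$. At one point of each cell, estimate $\theta(\lambda)=\mathbb E[2y\phi_\lambda(x)]$ by a sample mean or a query. Let $\tilde\theta$ be the resulting piecewise constant function, and let $\tau=C\log n/\sqrt n$. By (2), Bernstein's inequality and a union bound, with probability at least $1-1/n$ we have $|\tilde\theta-\theta|\le\tau$ on $I$ for all charts. For queries this follows from (2) and (4). We work on this event.

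Set $\hat\theta=\tilde\theta\,\mathbb I\{|\tilde\theta|>2\tau\}$ on $I$ and $\hat\theta=0$ elsewhere. Then $|\hat\theta-\theta|\le\min\{3\tau,|\theta|\}$ on $I$. Let $\hat G=\int\hat\theta(\lambda)\psi_\lambda\,d\mu$, and let $g_\Phi$ be $\delta^{-1/2}\hat G\circ\Phi^{-1}$ truncated to $[-2,2]$.

Polarizing Lemma 2(a) gives $\langle\hat G-G,g\rangle=\int(\hat\theta-\theta)\langle\psi_\lambda,g\rangle d\mu$ for all $g\in L_2(\mathbb B)$. By Cauchy–Schwarz,

$$\|g_\Phi-f\|^2_{E_\Phi}\le\|\hat G-G\|_{\mathbb B}^2\le\int_I\min\{9\tau^2,\theta^2\}\,d\mu+\int_{I^c}\theta^2\,d\mu. \tag{5}$$

*The integral over $I$.* Let $\Phi$ be regular. The inputs to the last hidden layer are affine in $z\in\mathbb B$ and bounded by $(d+1)(2NB)^L$, so their gradients obey the same bound. The units whose input keeps one sign on $\mathbb B$, together with the output bias, sum to an affine function. On $\mathbb B$, this function is a combination of $\sigma(w\cdot z+1)$ and $\sigma(-w\cdot z+1)$ for a unit vector $w$. Thus

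$$f(\Phi(z))=\sum_{i=1}^{N+2}\alpha_i\,\sigma(w_i\cdot z-b_i),\qquad |w_i|=1,\quad|b_i|\le1,\quad\sum_i|\alpha_i|\le Ce^{2\ell}.$$

Let $I_0$ be the set of $\lambda\in I$ for which the hypothesis of Lemma 2(b) fails for some $(w_i,b_i)$. Then

$$\mu(I_0)\le CN\int_{1/n}^n(Ah)^dh^{-d-1}dh\le CNA^d\log n .$$

On $I\setminus I_0$ we have $|\theta|\le C\sqrt n\,e^{2\ell-c\sqrt A}$. Taking $A$ to be a large multiple of $\ell^2$ makes the contribution of this set at most $1/n$. The first integral in (5) is therefore at most $9\tau^2\mu(I_0)+1/n\le CN\ell^{2d+3}/n$.

*The integral over $I^c$.* On every chord of $\mathbb B$, the function $f\circ\Phi$ is bounded by $2$ and has at most $N+1$ affine pieces. Hence $G$ has variation at most $CN\sqrt\delta$ on every line. Since $|G|\le2\sqrt\delta$, it follows that

$$\|G(\cdot+a)-G\|^2\le CN\delta|a|.$$

Averaging over a centered Gaussian vector $a$ with covariance $r^2I_d$, and using Plancherel's theorem, gives

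$$\int\big(1-e^{-r^2|\zeta|^2/2}\big)|G^\wedge(\zeta)|^2d\zeta\le CN\delta r.$$

With $r=1/(n\delta)$, Lemma 2(a) bounds the contribution of $h<r$ by $CN/n$. Since $|G^\wedge|\le C$, it also bounds that of $h>n$ by $Cn^{-d}$. On the rest of $I^c$ we have $|t|>n^2$ and $|\theta|\le C\sqrt n\,e^{-c\sqrt{|t|/n}}$, which contributes at most $C/n$. ∎

**Lemma 4.** *Let any functions $g_\Phi:E_\Phi\to[-2,2]$ be given. From $\lfloor n/2\rfloor$ fresh observations, or from $n^C$ queries, one can construct $\hat f:\mathcal X\to[-2,2]$ such that every chart satisfies*

$$\mathbb E\|\hat f-f\|_{E_\Phi}^2\le2\|g_\Phi-f\|_{E_\Phi}^2+C\log n/n .$$

*Proof.* For $F:\mathcal X\to[-2,2]$, put $\Delta_\Phi=(g_\Phi-F)\mathbb I_{E_\Phi}$. The gain from replacing $F$ by $g_\Phi$ on $E_\Phi$ is

$$\|F-f\|_{E_\Phi}^2-\|g_\Phi-f\|_{E_\Phi}^2=2\langle f-F,\Delta_\Phi\rangle-\|\Delta_\Phi\|^2. \tag{6}$$

*Queries.* Start from $F=0$. By (2), one query estimates (6) within $e_\Phi=6\|\Delta_\Phi\|/\sqrt n$. While some estimated gain is at least $e_\Phi+1/n$, make that replacement and query all charts again. Each replacement lowers $\|F-f\|^2$ by at least $1/n$, so there are at most $4n$ of them.

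Let $\hat f$ be the final $F$, and put $a=\|\hat f-f\|_{E_\Phi}$ and $b=\|g_\Phi-f\|_{E_\Phi}$. The stopping rule gives $a^2-b^2\le12(a+b)/\sqrt n+1/n$. Hence $a\le b+13/\sqrt n$.

*Observations.* Give each chart the weight $\pi_\Phi=1$. At step $j$, let $F_j(x)$ be the weighted average of $g_\Phi(x)$ over the cores containing $x$, or $0$ if there are none. Define $\Delta_\Phi$ with $F=F_j$. Take the next observation $(x_j,y_j)$, draw an independent uniform point $x_j'\in\mathcal X$, and multiply each $\pi_\Phi$ by $1+r_{j,\Phi}/48$, where

$$r_{j,\Phi}=2y_j\Delta_\Phi(x_j)-F_j(x_j')\Delta_\Phi(x_j').$$

Since $|r_{j,\Phi}|\le16$, the weights stay positive. Since $\sum_\Phi\pi_\Phi\Delta_\Phi=0$ pointwise, their sum is constant and at most $n^C$.

Given the past, (2) shows that $r_{j,\Phi}$ has mean $\langle f-F_j,\Delta_\Phi\rangle$ and second moment at most $24\|\Delta_\Phi\|^2$. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and then (6), the final weight satisfies

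$$C\log n\ge\mathbb E\log\pi_\Phi\ge\frac1{96}\sum_{j\le n/2}\Big(\mathbb E\|F_j-f\|_{E_\Phi}^2-\|g_\Phi-f\|_{E_\Phi}^2\Big).$$

Let $\hat f$ be the average of the $F_j$ and apply Jensen's inequality. ∎

*Proof of Theorem 1.* Apply Lemma 3 and then Lemma 4, and sum over the charts of Lemma 1. Since $|\hat f-f|\le4$, the uncovered set and the failure event contribute at most $16(S+1)/n$. Thus $\mathbb E\|\hat f-f\|^2\le CSN\ell^{2d+3}/n$, which is the first bound.

Where the signs of $\hat f$ and $f$ differ, $|f|\le|\hat f-f|$. Splitting this set according to whether $|f|\le t$, assumption (A3) gives

$$2\mathcal E(\hat f)\le6t^2+\|\hat f-f\|^2/t .$$

Take $t=\|\hat f-f\|^{2/3}$ and apply Jensen's inequality to obtain the second bound.

The numbers of charts, coefficients and updates are polynomial in $n$, and none depends on $L,N,B$. The integral defining $\hat G(z)$ is over a set of fixed dimension and polynomial measure. On each cell its integrand has polynomial size and Lipschitz constant. A Riemann sum of polynomial length therefore evaluates it within $1/n$, uniformly on $\mathbb B$, and this changes only the constant in Lemma 3. ∎

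### 3.3 Proof of Theorem 2

We hide a pattern in a thin slab around a linear decision boundary.

**Lemma 5.** *Let $0<\varepsilon\le1/4$ and $R\ge1$. Let $H:\mathcal X\to[-1,1]$ be continuous, vanish for $|x_1-\frac12|\ge\varepsilon$, and change sign under $x_1\mapsto1-x_1$. Suppose that on each line parallel to the first axis, $\{H\ne0\}$ is covered by at most $2R$ intervals on which $H$ is affine with absolute slope at least $R/\varepsilon$. Put*

$$f=x_1-\tfrac12+2\varepsilon H,\qquad p=1+f/2,\qquad q=1-f/2 .$$

*Then (A1) and (A3) hold, $x$ is uniform, and $\mathbb P(y=1\mid x)=\frac12+\frac f4\in[\frac14,\frac34]$. Where $|H|\ge3/4$, the function $f$ has the sign of $H$ and $|f|\ge\varepsilon/2$.*

*Proof.* We have $\int f=0$ and $|f|\le1$, so only (A3) needs an argument. Fix a line parallel to the first axis. The part of $\{|f|\le t\}$ on which $H=0$ has length at most $2t$. On each covering interval, $f$ has absolute slope at least $2R-1\ge R$, so the interval contributes at most $2t/R$. The total is at most $6t$. ∎

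A network for $H$ gives a network for $f$ of the same depth. Multiply the first-layer weights and all biases by $\varepsilon$, which multiplies the output by $\varepsilon$. Then double the output layer and add $x_1-\frac12$, carrying $x_1$ through one extra unit per layer.

*Step 1: the teachers.* Let $K=\lfloor N/2^{d+3}\rfloor$ and $\Lambda(s)=\max\{0,1-|2s-1|\}$. For $\xi\in\{\pm1\}^K$, define

$$T_\xi(s)=\sum_{a=1}^K\xi_a\Lambda(Ks-a+1),\qquad O_\xi(s)=T_\xi(s)-T_\xi(-s).$$

Thus $T_\xi$ consists of $K$ signed tents on $[0,1]$, and $T=|T_\xi|$ does not depend on $\xi$. The function $T_\xi$ is a combination of the $2K+1$ units $\sigma(s-j/(2K))$, $0\le j\le2K$, with coefficients bounded by $4K$.

Take $D$ sign vectors: $\xi^0$, and $\xi^{i,l}$ for $i\in[d]$ and $l\in[L-1]$. Write $\boldsymbol\xi$ for the whole collection. Set

$$v_1^0=(x_1-\tfrac12)/\varepsilon,\qquad v_i^0=2x_i-1\ \ (i\ge2),\qquad v_i^l=O_{\xi^{i,l}}(v_i^{l-1}),$$

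$$H_{\boldsymbol\xi}(x)=\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\;T_{\xi^0}\big(s\cdot v^{L-1}-d+1\big). \tag{7}$$

If $L=1$, we use only the first coordinate and read the construction with $d=1$.

The first $L-1$ layers have $d(4K+2)$ units each, and the last has $2^d(2K+1)$. After the conversion described above, the widths are at most $N$ and the parameters are bounded by $\max\{8K,d\}\le N$. Hence (A2) holds.

*Step 2: the tensor structure.* The numbers $r_i^l=|v_i^l|$ satisfy $r_i^l=T(r_i^{l-1})$, so they do not depend on $\boldsymbol\xi$. Put $z=\sum_ir_i^{L-1}-d+1$. A term of (7) can be nonzero only if $s_iv_i^{L-1}>0$ for every $i$. Hence

$$H_{\boldsymbol\xi}=T_{\xi^0}(z)\prod_i\operatorname{sign}v_i^{L-1}.$$

This function is odd in $x_1-\frac12$ and vanishes outside the slab $|x_1-\frac12|<\varepsilon$.

On a line parallel to the first axis, the slab splits into $2(2K)^{L-1}$ intervals on which $v_1^{L-1}$ keeps its sign and has slope $\pm(2K)^{L-1}/\varepsilon$. Within each, $\{H_{\boldsymbol\xi}\neq0\}$ is covered by at most $2K$ intervals on which $H_{\boldsymbol\xi}$ is affine with slope $\pm(2K)^L/\varepsilon$. Lemma 5 applies with $R=(2K)^L$, so every resulting pair belongs to $\mathcal P(L,N,B)$.

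To a point with $0<z\le1$, assign the address $a\in[K]^D$ given by $a_0=\lceil Kz\rceil$ and $a_{i,l}=\lceil Kr_i^{l-1}\rceil$. Let $\Omega_a$ be the set of points with address $a$. Each application of $O_\xi$ multiplies the sign by one entry of $\xi$. Therefore

$$H_{\boldsymbol\xi}=\boldsymbol\xi^aH_{\mathbf 1}\ \text{ on }\Omega_a,\qquad \boldsymbol\xi^a=\xi^0_{a_0}\prod_{i,l}\xi^{i,l}_{a_{i,l}}, \tag{8}$$

where $\mathbf 1$ is the collection with all signs positive.

If $r$ is uniform on $[0,1]$, then $\lceil Kr\rceil$ and $T(r)$ are independent and uniform. So, for $x$ uniform on the slab, all the digits $\lceil Kr_i^{l-1}\rceil$ and the final values $r_i^{L-1}$ are independent and uniform. In particular, $z$ is independent of these digits, and its density on $[0,1]$ is $(1-z)^{d-1}/(d-1)!$. Also $T\ge3/4$ on a quarter of $[0,\frac12]$. It follows that

$$\mathbb Q(\Omega_a)\le2\varepsilon K^{-D},\qquad \mathbb Q\{|H_{\mathbf 1}|\ge3/4\}\ge c\varepsilon. \tag{9}$$

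*Step 3: one query.* Let $\mathbb E_{\boldsymbol\xi}$ refer to the distribution built from $H_{\boldsymbol\xi}$, and $\mathbb E_0$ to that built from $H=0$. For a query $\varphi$, put $g(x)=\varphi(x,1)-\varphi(x,-1)$ and $Z=\langle g,H_{\boldsymbol\xi}\rangle$. Conditioning on $x$ gives

$$\mathbb E_{\boldsymbol\xi}\varphi-\mathbb E_0\varphi=\frac\varepsilon2Z,\qquad \operatorname{Var}_{\boldsymbol\xi}(\varphi)\ge\frac3{16}\|g\|^2. \tag{10}$$

Now draw all signs independently and uniformly. By (8), $Z$ is a polynomial of degree $D$ in these signs. The monomials $\boldsymbol\xi^a$ are orthonormal, so (9) and Cauchy–Schwarz give

$$\mathbb EZ^2=\sum_a\Big(\int_{\Omega_a}gH_{\mathbf 1}\Big)^2\le2\varepsilon K^{-D}\|g\|^2 .$$

Every polynomial of degree $D$ in independent uniform signs satisfies $(\mathbb E|Z|^k)^{1/k}\le(k-1)^{D/2}(\mathbb EZ^2)^{1/2}$ for real $k\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $k=2+D^{-1}\log(2M)$. By Markov's inequality,

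$$Z^2\le2\varepsilon\,(e^2k/K)^D\|g\|^2 \tag{11}$$

fails with probability at most $e^{-Dk}\le1/(2M)$. Choose

$$\varepsilon=\frac14\min\Big\{1,\ \frac1n\Big(\frac K{e^2k}\Big)^D\Big\}^{1/3}.$$

By (10), whenever (11) holds, $\mathbb E_0\varphi$ is an admissible answer in (4) for the teacher $\boldsymbol\xi$.

*Step 4: all queries.* Let the oracle return $\mathbb E_0\varphi$ whenever this is admissible, and the true expectation otherwise. Fix the learner's internal randomness and run it with the answers $\mathbb E_0\varphi$. This gives at most $M$ queries and a classifier, none depending on $\boldsymbol\xi$.

Let $\Xi$ be the set of $\boldsymbol\xi$ for which all these queries satisfy (11). It has probability at least $1/2$, and the learner outputs this same classifier for every $\boldsymbol\xi\in\Xi$.

Replacing $\xi^0$ by $-\xi^0$ negates $H_{\boldsymbol\xi}$ and preserves $\Xi$. The two paired teachers have opposite signs on $\{|H_{\mathbf 1}|\ge3/4\}$, and both have absolute value at least $\varepsilon/2$ there. By (9), the excess risks of any fixed classifier under the two teachers sum to at least $c\varepsilon^2$.

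Averaging over $\boldsymbol\xi$ and the learner's randomness gives $\mathcal R_n(M)\ge c\varepsilon^2$. Finally, $K\ge N/2^{d+4}$ and $k\le3(1+D^{-1}\log M)$. ∎

## 4 Training in Polynomial Time

The pattern (8) is a rank-one tensor, and spectral methods can outperform statistical queries on such tensors (Dudeja and Hsu, 2021). We now show that, under a standard assumption, no polynomial-time method saves more than a bounded number of layers in the exponent. The use of pseudorandom functions as hard targets goes back to Valiant (1984).

- **(PR)** There are constants $\gamma\in(0,1]$ and $L_0$ with the following property. For each large $k$, there is a random Boolean function of $k$ bits, always computable by a layered threshold circuit of depth $L_0$ with size and integer weights polynomial in $k$. No randomized oracle circuit of size $2^{k^\gamma}$ distinguishes it from a uniformly random function with advantage above $2^{-k^\gamma}$.

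This is the subexponential form of the security property of the constructions of Naor and Reingold (2004). In this section, a learner may use its $n$ observations in any way, provided that training and prediction take polynomially many bit operations.

**Theorem 3.** *Assume (PR). There is a constant $m_0$ with the following property. Suppose that $J=L-L_0-2\ge1$, $N\ge(\log n)^{m_0}$, $N^{Jd}\le n$ and $B\ge N^2$. Then every polynomial-time learner satisfies, for all large $n$,*

$$\sup_{(p,q)\in\mathcal P(L,N,B)}\mathbb E\,\mathcal E(\hat f)\ge c\left(\frac{(cN)^{Jd}}n\right)^{2/3}.$$

**Remark 2 (Network Depth).** If $L\to\infty$, then $Jd/D\to1$. For such teachers with $B\le n^{O(1)}$ and $\alpha<1$, Theorems 1 and 3 show that the exponent in Corollary 1(b) is optimal among all polynomial-time learners.

### 4.1 Proof of Theorem 3

Let $K$ be the power of two with $N/(64d)<K\le N/(32d)$. Let $\varepsilon$ be the largest power of two not exceeding $\frac14(K^{Jd}/n)^{1/3}$. With $T$ as in Section 3.3, define

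$$r_1^0=(x_1-\tfrac12)/\varepsilon,\quad r_i^0=x_i\ \ (i\ge2),\quad r_i^l=T(r_i^{l-1}),\quad \rho=\sigma\Big(2\sum_ir_i^J-2d+1\Big).$$

Then $0\le\rho\le1$, and $\rho>0$ forces $r_i^J>1/2$ for all $i$. Let $a(x)\in[K]^{Jd}$ list the digits $\lceil Kr_i^{l-1}\rceil$ for $l\le J$. For $F:[K]^{Jd}\to\{\pm1\}$, put

$$H^+(x)=F(a(x))\rho(x),\qquad H_F(x)=H^+(x)-H^+(1-x_1,x_2,\dots,x_d),$$

where $H^+=0$ if $\rho=0$. Lemma 5 applies with $R=(2K)^J$. Call the resulting function $f_F$.

*Pseudorandom tables give teachers.* Encode an address by at most $\log_2n$ bits, pad it to $k=\lceil(\log n)^{2/\gamma}\rceil$ bits, and let $F$ be a function from (PR).

To extract one bit of a digit, let $\xi_a\in\{\pm1\}$ be that bit of $a\in[K]$. The value $w^l=T_\xi(r_i^{l-1})$ uses the same units as $r_i^l$. It has the required sign and absolute value $r_i^l$. Pass it on by

$$w^{j+1}=\sigma(2Kw^j+1)-\sigma(2Kw^j-1)-1 .$$

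This preserves the sign. Since $T(r)\le\min\{1,2Kr\}$ for $r\ge0$, it also preserves $|w^j|\ge r_i^j$. Hence $w^{J+1}$ equals the required bit wherever $\rho>0$.

Implement each threshold gate as $\sigma(s+1)-\sigma(s)$, which is exact for integer $s$ and always lies in $[0,1]$. After $L_0$ more layers we have an output $o\in[0,1]$ that equals $(1+F(a))/2$ wherever $\rho>0$. Carry $\rho$ alongside. One last layer computes

$$H^+=2\sigma(\rho+o-1)-\sigma(\rho).$$

Two copies of this network and the conversion after Lemma 5 give $f_F$ with $J+L_0+2=L$ hidden layers. The width is at most $2d(2K+1)+\operatorname{poly}(k)$, and the parameters are bounded by $8K^2+\operatorname{poly}(k)$. For large $m_0$, therefore, $f_F\in\mathcal F(L,N,B)$.

*Random tables are hard to learn.* Let $F$ be uniformly random. The points with address $a$, together with their mirror images, form a cell of volume $2\varepsilon K^{-Jd}$. On a fraction at least $c$ of this cell, $|H_F|\ge3/4$.

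Changing $F(a)$ alters $\mathbb P(y=1\mid x)$ only on this cell, and by at most $\varepsilon$. The Kullback–Leibler divergence between the two sample distributions is thus at most

$$n\cdot\tfrac{16}3\varepsilon^2\cdot2\varepsilon K^{-Jd}\le\tfrac16 .$$

By Pinsker's inequality, their total variation distance is below $1/2$. At each point with $|H_F|\ge3/4$, any learner therefore disagrees with the Bayes rule with probability at least $1/4$. Its average excess risk is at least $c\varepsilon^2$.

*The reduction.* Given oracle access to $F$, simulate $n$ observations from $f_F$ and run the learner. Draw a fresh uniform $x$ and accept with probability

$$\tfrac12|f_F(x)|\,\mathbb I\{\operatorname{sign}\hat f(x)\ne\operatorname{sign}f_F(x)\}.$$

The overall acceptance probability is the expected excess risk. The learner reads polynomially many bits and $f_F$ is $Cn$-Lipschitz, so a circuit of polynomial size performs this test with error at most $n^{-2}$.

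Since $2^{k^\gamma}$ exceeds every power of $n$ for large $n$, assumption (PR) shows that the average excess risk for pseudorandom $F$ is at least $c\varepsilon^2-3n^{-2}$. As $\varepsilon\ge n^{-1/3}/8$, the theorem follows. ∎

## 5 Discussion and Future Directions

For query learners, the effective complexity of a ReLU teacher is $N^{(L-1)d+1}$. A small teacher therefore does not by itself protect efficient training from the dimension, and an explanation along these lines needs further assumptions on the weights. Our estimator serves to establish sharpness: its running time is polynomial for each fixed $d$, but the degree grows with $d$. The following questions remain open.

- At fixed depth and under (PR), the width exponent for general polynomial-time learners lies between $(L-L_0-2)d$ and $(L-1)d+1$. What is its value?
- What is the exact power of $\log n$ in Corollary 1(a)?
- For separable data, can an efficient learner attain $N^{(L-1)d+1}/n$ up to logarithmic factors?

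## 6 Appendix

### 6.1 Choice of the Window and the Ridgelet

A compactly supported function is of *Gevrey class 2* if its derivatives of order $k$, in any unit direction, are bounded by $C^{k+1}(k!)^2$. The usual cutoffs built from $e^{-1/s}$ have this property. Integrating by parts about $c\sqrt{|\zeta|}$ times bounds the Fourier transform of such a function by $Ce^{-c\sqrt{|\zeta|}}$.

Choose $\chi$ to be such a cutoff. Choose $\psi^\wedge$ in the same way to be real, even, nonzero and supported in $\{1\le|\rho|\le2\}$. Both $\chi$ and $\psi$ can be evaluated to inverse polynomial accuracy in polynomial time, and $|\psi(s)|\le Ce^{-c\sqrt{|s|}}$.

Let $\omega(s)=\chi(z_0+se)(\alpha+\beta s)$, where $|e|=1$, $z_0\perp e$ and $|\alpha|,|\beta|\le2$. These functions are of Gevrey class 2 with uniform constants. Applying Fourier inversion to $\psi$, we obtain for all real $s_0,\nu$

$$\Big|\int\omega(s)\psi(s_0+\nu s)\,ds\Big|\le C\sup_{1\le|\rho|\le2}|\omega^\wedge(\nu\rho)|\le Ce^{-c\sqrt{|\nu|}}. \tag{12}$$

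### 6.2 Proof of Lemma 2

(a) Plancherel's theorem in the variable $t$ gives

$$\int\langle G,\psi_\lambda\rangle^2dt=\frac h{2\pi}\int_{\mathbb R}|G^\wedge(\rho u)|^2|\psi^\wedge(h\rho)|^2d\rho .$$

Moreover, $\int_0^\infty h^{-d}|\psi^\wedge(h\rho)|^2dh$ is a constant multiple of $|\rho|^{d-1}$. Integrating over $h$ and $u$ and using polar coordinates gives a constant multiple of $(2\pi)^{-d}\int|G^\wedge|^2=\|G\|^2$. We normalize $\psi$ so that the multiple is $1$. The scale $h$ involves only frequencies with $1/h\le|\zeta|\le2/h$, which gives the two remaining assertions.

(b) We bound the integral with $\psi((u\cdot z-t)/h)$ in place of $\psi_\lambda(z)$. Since $\psi$ is even, we may assume $u\cdot w\ge0$. Put $v=u-(u\cdot w)w$, so that $|u-w|\le\sqrt2|v|$.

If $|v|\ge Ah$, integrate first along $e=v/|v|$. The factor $\sigma(w\cdot z-b)$ is constant in this direction, and (12) applies with $\nu=|v|/h\ge A$.

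Otherwise $|u-w|<2Ah$, and hence $|t-b|>5Ah$. Let $V=\{z\in\mathbb B:|u\cdot z-t|\le Ah\}$. On $\mathbb B\setminus V$, the factor $\psi$ is at most $Ce^{-c\sqrt A}$ in absolute value. On $V$,

$$|(w\cdot z-b)-(t-b)|\le3Ah,$$

so $w\cdot z-b$ has the sign of $t-b$ and absolute value above $2Ah$. If $V$ is empty or $t<b$, the integrand vanishes on $V$ and we are done.

In the remaining case, $2Ah<|w\cdot z-b|\le2$ on $V$, so $1/h>A$. Replace $\sigma(w\cdot z-b)$ by $w\cdot z-b$. This changes the integrand only outside $V$, and so changes the integral by at most $Ce^{-c\sqrt A}$. The new integral is bounded by (12) with $e=u$ and $\nu=1/h$. ∎
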